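\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}

\title{\bf On the Number of Multipliers Needed for\\ Stable Equilibria in Generalized Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

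\begin{document}
\maketitle

\begin{abstract}
We ask how many multipliers a Lagrangian function for the rank-$r$ generalized eigenvalue (GEV) problem in dimension $d$ must have. One multiplier suffices for $r=1$. For $r\ge2$, the standard Lagrangian has a duality ratio of $r$, and generically none of its equilibria is stable. We prove that no small Lagrangian repairs this. Every semialgebraic Lagrangian that is affine in the data $(A,B)$, with constraints involving only $B$, needs $\lfloor(d-r+1)^2/4\rfloor$ multipliers to achieve any ratio below $r$. This holds for any number of primal variables and any degree, and even if accuracy is required only for commuting matrices. Consequently, a quadratic Lagrangian of this type needs $\Theta(d^2)$ multipliers to have stable equilibria, already for $r=2$. When $B$ is known in advance, the threshold is replaced by a trade-off: for $r\le d/2$, the best ratio of a polynomial-size quadratic Lagrangian with $m$ multipliers is $1+r/(1+m/d)$, up to a logarithmic factor. In particular, the classical semidefinite program for the sum of the $d/2$ largest eigenvalues has the fewest auxiliary variables possible at polynomial size, up to a factor $O(\log d)$.
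\end{abstract}

\section{Introduction}

Canonical correlation analysis and Fisher discriminant analysis both reduce to the generalized eigenvalue (GEV) problem
\begin{align}\label{eq:gev}
\min_{X\in\RR^{d\times r}}-\tr(X^\top AX)\quad\text{subject to}\quad X^\top BX=I_r,
\end{align}
where $A$ is symmetric and $B\succ0$. Its optimal value is $-S_r(A,B)$, where $S_r=\lambda_1+\dots+\lambda_r$ and $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $B^{-1/2}AB^{-1/2}$. In the online setting one observes only unbiased estimates of $A$ and $B$, so the feasible set itself is unknown.

\citet{chen} approach this setting through the Lagrangian function
\begin{align}\label{eq:standard}
\cL(X,Y)=-\tr(X^\top AX)+\langle Y,X^\top BX-I_r\rangle .
\end{align}
Their approach asks for three properties:
\begin{itemize}
\item {\it The function is affine in $(A,B)$, so unbiased data give unbiased gradients.}
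\item {\it The optimum is a stable equilibrium, at which the primal Hessian is positive semidefinite.}
\item {\it There are far fewer than $d^2$ variables when $r$ is small.}
\end{itemize}
All three hold for $r=1$. They state the second for every $r$, but with the multiplier held fixed, as in their definition, it fails whenever $\lambda_1>\lambda_r$ (see Section~\ref{sec:stable}). The cause is a classical duality gap: the dual of \eqref{eq:standard} returns $r\lambda_1$, which can be $r$ times $S_r$. The classical remedy adds about $d^2/2$ constraints, and so gives up the third property.

One may hope that a better choice of variables and constraints recovers all three. We show that this is impossible for quadratic Lagrangians, and that higher degree does not reduce the gap either. Call the worst-case quotient of the dual value by $S_r$ the \emph{ratio} of a formulation. Our results are as follows.
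\begin{itemize}
\item {\it If $B$ is unknown and enters affinely, any ratio below $r$ requires $\lfloor(d-r+1)^2/4\rfloor$ multipliers, while $d(d+1)/2+1$ multipliers give ratio one (Theorem~\ref{thm:affine} and Proposition~\ref{prop:two}).}
\item {\it If $B$ is known and the Lagrangian is quadratic in $n$ primal variables, then $m$ multipliers give ratio at least of order $r/((1+m/d)\log n)$, for $r\le d/2$. A random construction matches this up to the logarithm (Theorems~\ref{thm:lmi} and~\ref{thm:upper}).}
\end{itemize}

The closest earlier work concerns upper bounds. Exact semidefinite programs for $S_r$ with about $d^2/2$ dual variables go back to \citet{ow} and \citet{alizadeh}. \citet{aw} showed that orthogonality constraints produce a duality gap which redundant constraints can close, and \citet{yx} recently developed this for trace ratio problems. We know of no earlier lower bound on the number of constraints that such a repair needs.

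Our second result also belongs to the theory of semidefinite lifts, surveyed by \citet{lifting}. The lower bounds we know in that area concern the size of the matrix inequality. They either allow arbitrarily many auxiliary variables \citep{fs} or allow none \citep{spw,ss}. For $S_r$, size $2d+1$ suffices in the first case, and size $\binom dr$ suffices in the second \citep{sss}. We bound what is possible between these extremes.

\medskip
\noindent\textbf{Notations}. The space of symmetric $d\times d$ matrices is $\Sym^d$, and $e_i$ is a standard basis vector. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. We set $S_r^+=\sum_{i\le r}\max(\lambda_i,0)$, which equals $S_r$ when $A\succeq0$. We omit the argument $B$ when $B=I_d$. Logarithms are natural.

\section{Stable Equilibria and Dual Values}\label{sec:stable}

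We first specify the Lagrangian functions that may replace \eqref{eq:standard}. Fix $d$ and $r$, and consider
\begin{align*}
\cL(W,Y;A,B)=f(W;A,B)+Y^\top\cG(W;B),\qquad W\in\cW\subseteq\RR^n,\quad Y\in\cY\subseteq\RR^m .
\end{align*}
The nonempty sets $\cW$ and $\cY$ do not depend on the data, and $\cY$ is convex. Taking $\cY$ to be a cone covers inequality and semidefinite constraints. With signs chosen to match $S_r$, the dual function and the dual value are
\begin{align*}
g(Y;A,B)=\sup_{W\in\cW}-\cL(W,Y;A,B)\quad\text{and}\quad D(A,B)=\inf_{Y\in\cY}g(Y;A,B).
\end{align*}

\begin{definition}\label{def:form}
We call $\cL$ a \textbf{formulation} with $m$ multipliers if $D\ge S_r$ for all $A\in\Sym^d$ and $B\succ0$. It has \textbf{ratio} at most $\gamma$ if also $D\le\gamma S_r^+$. A formulation is
\begin{itemize}
\item \textbf{affine} if $f$ is affine in $(A,B)$, $\cG$ is affine in $B$, and $f,\cG,\cW,\cY$ are semialgebraic;
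\item \textbf{quadratic} if $\cW=\RR^n$, $\cY=\RR^m$, and $f,\cG$ are polynomials of degree at most two in $W$;
\item \textbf{equivalent} to \eqref{eq:gev} if $\min\{f:\cG=0\}=-S_r$ for all data.
\end{itemize}
\end{definition}

By weak duality, the last condition already implies $D\ge S_r$. The semialgebraic class contains all polynomial and piecewise polynomial functions, with no bound on the degree.

Following \citet{chen}, an \emph{equilibrium} is a zero of $\nabla\cL$. It is \emph{unstable} if $\nabla_W^2\cL$ has a negative eigenvalue. It is \emph{stable} if $\nabla_W^2\cL\succeq0$ and a restricted strong convexity condition holds. A convex quadratic is strongly convex on the orthogonal complement of the null space of its Hessian, so for quadratic formulations we use only the condition $\nabla_W^2\cL\succeq0$.

Suppose that an equivalent quadratic formulation has a stable equilibrium $(W,Y)$. Then $W$ is feasible and minimizes $\cL(\cdot,Y)$, so
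\begin{align}\label{eq:nogap}
S_r\le D\le g(Y)=-f(W)\le S_r .
\end{align}
Thus $W$ is optimal and the duality gap is zero. The next proposition restates two classical facts \citep{ow,aw} in this language.

\begin{proposition}\label{prop:two}
{\rm(a)} The dual value of \eqref{eq:standard} is $r\lambda_1$. If $\lambda_1>\lambda_r$, none of its equilibria is stable.

{\rm(b)} There is an equivalent affine quadratic formulation with $d(d+1)/2+1$ multipliers that has a stable equilibrium for every $A\in\Sym^d$ and $B\succ0$.
\end{proposition}

We prove Proposition~\ref{prop:two} in Appendix~\ref{app:two}. The instability in (a) is explicit. Let $X=[x_1,\dots,x_r]$ consist of leading $B$-orthonormal eigenvectors, and let $Y=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. The second derivative of \eqref{eq:standard} in the direction $x_1e_r^\top$ is then $2(\lambda_r-\lambda_1)$. The stability proof in \citet[Appendix A.2]{chen} examines a different matrix, obtained by substituting $Y=X^\top AX$ into the gradient before differentiating again. That matrix is relevant to their algorithm, whose convergence we do not dispute.

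\section{Lower Bound for Online GEV}\label{sec:online}

We now consider all affine formulations at once.

\begin{theorem}\label{thm:affine}
Let $1\le k<r\le d$, and suppose that an affine formulation has
\[
m<\lfloor(d-k)^2/4\rfloor
\]
multipliers. Then for every $\gamma<k+1$ there are commuting positive definite matrices $A$ and $B$, with distinct generalized eigenvalues, such that $D(A,B)>\gamma\,S_r(A,B)$.
\end{theorem}

The proof is in Appendix~\ref{app:affine}. The case $k=r-1$ says that the ratio $r$ of \eqref{eq:standard} is optimal among all affine formulations with fewer than $\lfloor(d-r+1)^2/4\rfloor$ multipliers. For $r=o(d)$, the best ratio therefore stays at $r$ until $m\approx d^2/4$, and it equals one by $m\approx d^2/2$. The case $k=1$, together with \eqref{eq:nogap}, settles the question about stable equilibria.

\begin{corollary}\label{cor:stable}
Let $r\ge2$. Suppose that an equivalent affine quadratic formulation has a stable equilibrium for every commuting positive definite pair with distinct generalized eigenvalues. Then $m\ge\lfloor(d-1)^2/4\rfloor$.
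\end{corollary}

By Proposition~\ref{prop:two}(b), this bound is tight up to a factor $2+o(1)$. Note that neither the eigengap assumption nor the commutativity assumption of \citet{chen} helps.

The proof of Theorem~\ref{thm:affine} rests on two properties of $g$. Both hold because a supremum of affine functions is convex:
\begin{align}
&(Y,A)\mapsto g(Y;A,B)\ \text{ is convex for each fixed }B,\label{eq:c1}\\
&(A,B)\mapsto g(Y;A,B)\ \text{ is convex for each fixed }Y.\label{eq:c2}
\end{align}
We combine them in three steps.
\begin{itemize}
\item {\bf Step I:} We take $B$ close to the projector onto a subspace $H$ of dimension about $d/2$, and $A$ close to a mixture of rank-one projectors within $H$. By \eqref{eq:c1}, there are good multipliers that depend linearly on the mixing weights $\pi$.
\item {\bf Step II:} The subspace has about $d^2/4$ degrees of freedom, so it can move while the multiplier stays fixed. We find $k$ such motions which, as seen by $k$ suitable test vectors, tilt only one vector $x(\pi)\in H$. This vector is a rational function of $\pi$.
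\item {\bf Step III:} A fixed point lemma for rational maps gives weights for which the mixture concentrates near $x(\pi)$. The $k+1$ resulting instances each have $S_r\approx1$ and share a multiplier, but their average has $k+1$ eigenvalues close to one. By \eqref{eq:c2}, the ratio is at least $k+1$.
\end{itemize}

\section{Trade-off for a Known Constraint Matrix}\label{sec:known}

The instances above use the uncertainty in $B$. Suppose now that $B$ is known and that the formulation may depend on it arbitrarily. After whitening we may take $B=I_d$, and we apply Definition~\ref{def:form} to this $B$ only.

Consider a quadratic formulation whose objective is affine in $A$. The inequality $g(Y;A)\le t$ says that the quadratic polynomial $t+\cL(\cdot,Y;A)$ is nonnegative. This is a linear matrix inequality in $(A,t,Y)$, whose size is one more than the number of primal variables. We therefore state the lower bound for arbitrary linear matrix inequalities.

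\begin{theorem}\label{thm:lmi}
Let $r\le d/2$ and $n\ge2$. Let $\cM:\Sym^d\times\RR\times\RR^m\to\Sym^n$ be affine, and put $D(A)=\inf\{t:\cM(A,t,Y)\succeq0\text{ for some }Y\}$. If $S_r(A)\le D(A)\le\gamma S_r^+(A)$ for all $A\in\Sym^d$, then
\[
\gamma\ge\frac{c\,r}{(1+m/d)\log n},
\]
where $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:lmi}. With $\gamma=1$, it shows that every semidefinite representation of $\{(A,t):S_r(A)\le t\}$ of size $n$ has at least $d(cr/\log n-1)$ auxiliary variables. For $r=\lfloor d/2\rfloor$ and polynomial $n$, this is $\Omega(d^2/\log d)$. Some dependence on $n$ is necessary, since the representation of size $\binom dr$ has no auxiliary variables. The next theorem gives a nearly matching construction.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $B=I_d$ and all integers $1\le b\le r\le d$, some quadratic formulation with objective linear in $A$ has at most $Cdr$ primal variables, at most $Cdb$ multipliers, and ratio at most $Cr/b$.
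\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $1\le m<Cd$, the single constraint $\|X\|_{\rm F}^2=r$ already gives ratio $r$. Hence, for $r\le d/2$ and polynomially many primal variables, the best ratio is $1+r/(1+m/d)$ up to a factor $O(\log d)$.

Comparing Theorems~\ref{thm:affine} and~\ref{thm:upper} shows the cost of not knowing $B$. Once $r\le d/2$ exceeds an absolute constant, ratio $r/2$ takes $O(d)$ multipliers when $B$ is known, and $\Omega(d^2)$ multipliers in any affine formulation.

\section{Discussion}

We close with the scope of these results and their relation to other approaches.
\begin{itemize}
\item Theorem~\ref{thm:affine} needs the affine dependence on $B$. The single constraint $\|X^\top BX-I_r\|_{\rm F}^2=0$ is quadratic in $B$, and it gives $D=S_r$ as its multiplier tends to infinity. Our bounds also do not limit online algorithms that are not dual methods, such as those of \citet{genoja} and \citet{lj}.

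\item It also needs the convexity in $Y$. Take dual variables $s\in\RR$ and $V\in\RR^{d\times(r-1)}$, primal variables $x\in\RR^d$ and $X\in\RR^{d\times(r-1)}$, and
\[
-\cL=rs+x^\top(A-sB-VV^\top)x+2\langle V,X\rangle-\tr(X^\top BX).
\]
This function is affine in the data. Its supremum over $(x,X)$ is $rs+\tr(V^\top B^{-1}V)$ if $A\preceq sB+VV^\top$, and $+\infty$ otherwise. The minimum of this supremum is $S_r$, attained with $s=\lambda_r$. So \eqref{eq:c2} alone cannot force more than $d(r-1)+1$ dual variables.

\item Three questions remain open. The first is the sharp constant, between $1/4$ and $1/2$, in Corollary~\ref{cor:stable}. The second is how Theorem~\ref{thm:affine} changes under a bound on the condition number of $B$, which our proof sends to infinity. The third is whether ratio exactly one is possible for known $B$ with polynomial size and $o(d^2)$ multipliers when $\log d\ll r\ll d$.
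\end{itemize}

\appendix

\section{Proofs for Affine Formulations}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

\begin{proof}
(a) We may take $Y$ symmetric. In the variable $B^{1/2}X$, the Hessian of \eqref{eq:standard} is $2(Y\otimes I_d-I_r\otimes B^{-1/2}AB^{-1/2})$. Hence $g(Y)=\tr Y$ if $Y\succeq\lambda_1I_r$, and $g(Y)=+\infty$ otherwise. So $D=r\lambda_1$, and \eqref{eq:nogap} excludes stable equilibria when $\lambda_1>\lambda_r$.

(b) Let $W=[X,X']\in\RR^{d\times d}$, where $X$ has $r$ columns. For $s\in\RR$ and $Y\in\Sym^d$, define
\[
\cL=-\tr(X^\top AX)+s\big(\tr(X^\top BX)-r\big)+\big\langle Y,\tfrac12(BWW^\top+WW^\top B)-I_d\big\rangle .
\]
Since $B\succ0$, the map $Y\mapsto Z=\frac12(BY+YB)$ is a bijection of $\Sym^d$. The matrix constraint therefore means $WW^\top=B^{-1}$, that is, $W^\top BW=I_d$. So the formulation is equivalent to \eqref{eq:gev}. Moreover,
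\[
\cL=\tr\big(X^\top(sB+Z-A)X\big)+\tr(X'^\top ZX')-rs-\tr Y .
\]
Let $W=[x_1,\dots,x_d]$ be an ordered $B$-orthonormal eigenbasis. Take $s=\lambda_r$ and $Z=\sum_{i\le r}(\lambda_i-s)Bx_ix_i^\top B$. Then $sB+Z-A=\sum_{i>r}(s-\lambda_i)Bx_ix_i^\top B$. Both matrices are positive semidefinite, $ZX'=0$, and $(sB+Z-A)X=0$. This is a stable equilibrium.
\end{proof}

\subsection{Three Lemmas}

The first lemma describes the directions in which the data can move while a multiplier stays fixed. It uses Puiseux's theorem with parameters \citep{paw} in the following form.

\begin{quote}
If $y:\RR^M\times(0,1)\to\RR^{m'}$ is semialgebraic, then there are an open ball $\cU\subset\RR^M$, a number $\tau_0>0$, and positive integers $\alpha,\beta$ such that $\tau^\beta y(\xi,\tau^\alpha)$ extends from $\cU\times(0,\tau_0)$ to a real analytic map on $\cU\times(-\tau_0,\tau_0)$.
\end{quote}

For completeness, we recall the reason. Each coordinate of $y(\xi,\epsilon)$ is a root of a square-free polynomial with coefficients in $\RR[\xi,\epsilon]$. The product of all the leading coefficients and discriminants equals $\epsilon^aQ(\xi,\epsilon)$ with $Q(\cdot,0)\not\equiv0$. By cell decomposition, there is a point $\xi^*$ such that $Q(\xi^*,0)\ne0$ and $y$ is continuous for $\xi$ near $\xi^*$ and small $\epsilon>0$. Near $(\xi^*,0)$ the complex roots are unramified away from $\epsilon=0$. They become single-valued after a substitution $\epsilon=\tau^\alpha$, and they have at most poles along $\tau=0$.

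\begin{lemma}\label{lem:fiber}
Let $y_1,\dots,y_N:\RR^M\times(0,1)\to\RR^m$ be semialgebraic, and write $y_\pi=\sum_j\pi_jy_j$ for $\pi\in\RR^N$. There are a point $\xi_0$, a nonzero polynomial $p(\pi)$, and a polynomial matrix $R(\pi)$ with at most $m$ rows such that the following holds. If $p(\pi)\ne0$ and $R(\pi)\zeta=0$, then for all small $\epsilon>0$ there is a point $\xi(\epsilon)$ with
\[
y_\pi(\xi(\epsilon),\epsilon)=y_\pi(\xi_0,\epsilon)\quad\text{and}\quad\xi(\epsilon)=\xi_0+\epsilon^{1/4}\zeta+o(\epsilon^{1/4}).
\]
\end{lemma}

\begin{proof}
Apply Puiseux's theorem to $(y_1,\dots,y_N)$. Let $J(\pi,\xi,\tau)$ be the Jacobian in $\xi$ of the extension of $\tau^\beta y_\pi(\xi,\tau^\alpha)$. It is linear in $\pi$ and analytic in $(\xi,\tau)$. Let $\rho\le m$ be its maximal rank. If $\rho=0$, take $p=1$, no rows, any $\xi_0\in\cU$, and $\xi(\epsilon)=\xi_0+\epsilon^{1/4}\zeta$.

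Otherwise, let $\tau^a$ be the largest power of $\tau$ that divides all $\rho\times\rho$ minors of $J$. Choose a $\rho\times\rho$ submatrix $J_1$ and a point $\xi_0\in\cU$ such that
\[
p(\pi):=(\tau^{-a}\det J_1)(\pi,\xi_0,0)
\]
is not the zero polynomial. Let $J_*$ consist of the rows of $J$ that meet $J_1$, and put $\tilde R=\tau^{-a}\,\mathrm{adj}(J_1)J_*$. By Cramer's rule, each entry of $\mathrm{adj}(J_1)J_*$ is zero or, up to sign, a $\rho\times\rho$ minor of $J$. So $\tilde R$ is polynomial in $\pi$ and analytic in $(\xi,\tau)$, and it contains $(\tau^{-a}\det J_1)I_\rho$ as a submatrix. Define $R(\pi)=\tilde R(\pi,\xi_0,0)$.

Fix $\pi$ with $p(\pi)\ne0$, and fix $\zeta\in\ker R(\pi)$. Near $(\xi_0,0)$ the matrix $\tilde R$ has full row rank, so the orthogonal projector $\Pi(\xi,\tau)$ onto its kernel is analytic. Also $\Pi(\xi_0,0)\zeta=\zeta$. For $\tau\ne0$ in this neighborhood, $J_1$ is invertible and $\mathrm{rank}\,J\le\rho$, so $\ker\tilde R=\ker J_*=\ker J$.

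For small $\tau>0$, solve $\dot\xi=\Pi(\xi,\tau)\zeta$ starting from $\xi_0$. The speed is at most $\|\zeta\|_2$, so the solution exists for a time independent of $\tau$. The function $y_\pi(\cdot,\tau^\alpha)$ is constant along it. At time $t$ the solution equals $\xi_0+t\zeta+O(t^2+t\tau)$. Take $\tau=\epsilon^{1/\alpha}$ and $t=\epsilon^{1/4}$.
\end{proof}

The second lemma uses the maximal rank argument of \citet{flanders}.

\begin{lemma}\label{lem:rank}
Let $\FF$ be an infinite field, and let $\cK\subseteq\FF^{\ell\times h}$ be a subspace of codimension less than $h(\ell-k)$. There are $\Psi\in\FF^{k\times\ell}$, a nonzero $u\in\FF^h$, and $\zeta_1,\dots,\zeta_k\in\cK$ such that $\Psi\zeta_i=e_iu^\top$ for all $i$.
\end{lemma}

\begin{proof}
Choose $\Psi$ to maximize $\rho=\dim\Psi\cK$. The space $\{\zeta:\Psi\zeta=0\}$ has dimension at least $h(\ell-k)$, so it contains a nonzero $\zeta_0\in\cK$.

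We claim that $\Psi'\zeta_0\in\Psi\cK$ for every $\Psi'\in\FF^{k\times\ell}$. Suppose not, and let $\Psi\eta_1,\dots,\Psi\eta_\rho$ be a basis of $\Psi\cK$ with $\eta_j\in\cK$. The $\rho$ elements $(\Psi+t\Psi')\eta_j$ together with $\Psi'\zeta_0$ are independent at $t=0$, and hence at some $t\ne0$. Since $\Psi'\zeta_0=(\Psi+t\Psi')\zeta_0/t$, they all lie in $(\Psi+t\Psi')\cK$. This contradicts the choice of $\Psi$.

Now let $u^\top=e_j^\top\zeta_0$ be a nonzero row of $\zeta_0$, and apply the claim to $\Psi'=e_ie_j^\top$.
\end{proof}

The third lemma replaces Brouwer's theorem, which does not apply because a bounded rational map need not extend continuously. Counting real solutions by parity is a classical device \citep{behrend}.

\begin{lemma}\label{lem:fixed}
Let $\phi$ be a real rational map from $\RR^N$ to $\RR^N$, and let $p$ be a nonzero real polynomial divisible by its denominators. If $\phi$ is bounded on $\Omega=\{\pi\in\RR^N:p(\pi)\ne0\}$, then $\inf_{\pi\in\Omega}\|\pi-\phi(\pi)\|_2=0$.
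\end{lemma}

\begin{proof}
Define $F(\pi,t)=(\pi-t\phi(\pi),t)$ on $\{(\pi,t)\in\CC^{N+1}:p(\pi)\ne0\}$. Fix a closed ball in $\Omega$. Let $z$ be a real point near its center, and let $t$ be real and small. Because $\phi$ is bounded, every real solution of $\pi=z+t\phi(\pi)$ lies in the ball. The right-hand side is a contraction of the ball into itself. So all $(z,t)$ in a nonempty open subset of $\RR^{N+1}$ have exactly one real preimage.

In particular, $F$ is a dominant map between irreducible varieties of the same dimension. Such a map has the same finite number $\nu$ of preimages at all points outside the zero set of some nonzero polynomial $\Theta$ \citep[Proposition 7.16]{harris}. The real points with $\Theta\ne0$ are dense in $\RR^{N+1}$, and their nonreal preimages come in conjugate pairs. By the first paragraph, $\nu$ is odd.

Hence every real point with $\Theta\ne0$ has a real preimage. Let such points $(z,t)$ tend to $(0,1)$. Their real preimages satisfy $\pi-\phi(\pi)=z+(t-1)\phi(\pi)\to0$.
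\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

\begin{proof}
Suppose that $\gamma<k+1$ and that $D\le\gamma S_r$ for all commuting positive definite pairs with distinct generalized eigenvalues. The same bound then holds for all commuting positive definite pairs. Indeed, $D(\cdot,B)$ is convex by \eqref{eq:c1}, $S_r$ is continuous, and $A$ is the midpoint of $A\pm A'$ for a small generic $A'$ that is diagonal in a common eigenbasis.

Put $h=\lfloor(d-k)/2\rfloor$ and $\ell=d-h$, so that $m<h(\ell-k)$. Fix $\delta\in(0,1/4)$ such that
\begin{align}\label{eq:delta}
\gamma':=\gamma(1+r\delta)+\delta<(k+1)(1-3\delta).
\end{align}
Choose unit vectors $v_1,\dots,v_N\in\RR^h$ such that every unit vector $x$ has $(v_j^\top x)^2\ge1-\delta/2$ for some $j$. For $\pi\in\RR^N$, $x\ne0$ and a positive integer $q$, define
\[
Z(\pi)=\sum_j\pi_jv_jv_j^\top\quad\text{and}\quad\sigma_j(x)=\frac{(\|x\|_2^2+(v_j^\top x)^2)^q}{\sum_i(\|x\|_2^2+(v_i^\top x)^2)^q}.
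\]
Then $\sigma(x)$ is a probability vector with entries at least $2^{-q}/N$. The indices with $(v_j^\top x)^2<(1-\delta)\|x\|_2^2$ have total weight at most $N\big(\frac{2-\delta}{2-\delta/2}\big)^q$. Fix $q$ so that this is at most $\delta$. Then
\begin{align}\label{eq:sigma}
x^\top Z(\sigma(x))\,x\ge(1-2\delta)\|x\|_2^2 .
\end{align}

\noindent{\bf Step I.} For $\xi\in\RR^{\ell\times h}$ and $\epsilon\in(0,1)$, let
\begin{gather*}
E(\xi)=\begin{bmatrix}I_h\\ \xi\end{bmatrix}(I_h+\xi^\top\xi)^{-1/2},\qquad
B(\xi,\epsilon)=(1-\epsilon)E(\xi)E(\xi)^\top+\epsilon I_d,\\
A_j(\xi,\epsilon)=E(\xi)v_jv_j^\top E(\xi)^\top+\delta B(\xi,\epsilon).
\end{gather*}
The columns of $E$ are orthonormal. So $A_j$ and $B$ are commuting positive definite matrices with generalized eigenvalues $1+\delta,\delta,\dots,\delta$, and therefore $D(A_j,B)<\gamma'$.

The set of triples $(\xi,\epsilon,Y)$ with $Y\in\cY$ and $g(Y;A_j,B)\le\gamma'$ is semialgebraic by the Tarski--Seidenberg theorem. Every semialgebraic family of nonempty sets has a semialgebraic selection \citep[Chapter 6]{vdd}. Let $y_j(\xi,\epsilon)$ be such a selection. By \eqref{eq:c1}, every probability vector $\bar\pi$ satisfies
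\begin{align}\label{eq:mix}
g\big(y_{\bar\pi}(\xi,\epsilon);\ EZ(\bar\pi)E^\top+\delta B,\ B\big)\le\gamma'\quad\text{for all }\xi\text{ and }\epsilon .
\end{align}

\noindent{\bf Step II.} Apply Lemma~\ref{lem:fiber} with $M=\ell h$ to obtain $\xi_0$, $p$ and $R$. Over the field $\FF=\RR(\pi)$ of rational functions, the kernel of $R$ has codimension at most $m<h(\ell-k)$ in $\FF^{\ell\times h}$. Lemma~\ref{lem:rank} gives $\Psi$, $u\not\equiv0$ and $\zeta_1,\dots,\zeta_k$, all rational in $\pi$, such that
\begin{align}\label{eq:zeta}
R(\pi)\zeta_i(\pi)=0\quad\text{and}\quad\Psi(\pi)\zeta_i(\pi)=e_iu(\pi)^\top .
\end{align}
Define $x(\pi)=(I_h+\xi_0^\top\xi_0)^{-1/2}u(\pi)$.

\medskip
\noindent{\bf Step III.} The map $\phi=\sigma\circ x$ is rational. Let $p_1$ be the product of $p$, the denominators of $\Psi,u,\zeta_i,\phi$, and the numerator of a nonzero entry of $u$. At real points with $p_1\ne0$, we have $x\ne0$ and $\phi$ is a probability vector.

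By Lemma~\ref{lem:fixed}, there are real $\pi$ with $p_1(\pi)\ne0$ and $\|\pi-\sigma(x(\pi))\|_2$ arbitrarily small. By \eqref{eq:sigma} and the lower bound on the entries of $\sigma$, we can fix one such that $\bar\pi=\pi/\sum_j\pi_j$ is a probability vector and
\begin{align}\label{eq:aligned}
x^\top Zx\ge(1-3\delta)\|x\|_2^2,\qquad\text{where }x=x(\pi)\text{ and }Z=Z(\bar\pi).
\end{align}
From now on, all rational functions are evaluated at this $\pi$.

Lemma~\ref{lem:fiber} gives points $\xi_i=\xi_0+\epsilon^{1/4}\zeta_i+o(\epsilon^{1/4})$, for $1\le i\le k$, such that $y_{\bar\pi}(\xi_i,\epsilon)$ takes the same value $Y$ for $i=0,\dots,k$. Write $E_i=E(\xi_i)$ and
\[
\bar B=\frac1{k+1}\sum_{i=0}^kB(\xi_i,\epsilon),\qquad\bar A=\frac1{k+1}\sum_{i=0}^kE_iZE_i^\top+\delta\bar B .
\]
Both matrices are positive definite. By \eqref{eq:mix} and \eqref{eq:c2},
\begin{align}\label{eq:upper}
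S_r(\bar A,\bar B)\le D(\bar A,\bar B)\le g(Y;\bar A,\bar B)\le\gamma' .
\end{align}

It remains to find $k+1$ large eigenvalues of this pair. Let $F=[-\xi_0,\ I_\ell]$, so that $FE(\xi)=(\xi-\xi_0)(I_h+\xi^\top\xi)^{-1/2}$. Consider the test matrix
\[
T=\big[\,E_0x,\ \ \epsilon^{-1/4}F^\top\Psi^\top\,\big]\in\RR^{d\times(k+1)} .
\]
Put $c_0=(1,0)$ and $c_i=(1,e_i)$ in $\RR\times\RR^k$. By \eqref{eq:zeta}, $E_i^\top T\to xc_i^\top$ as $\epsilon\to0$, for $i=0,\dots,k$. Also $\epsilon T^\top T=O(\epsilon^{1/2})$. The vectors $c_i$ form a basis, so $\Gamma=\frac1{k+1}\sum_ic_ic_i^\top\succ0$. We obtain
\[
T^\top\bar BT\to\|x\|_2^2\,\Gamma\quad\text{and}\quad T^\top\bar AT\to\big(x^\top Zx+\delta\|x\|_2^2\big)\,\Gamma .
\]
For small $\epsilon$, the matrix $T$ therefore has rank $k+1$, and \eqref{eq:aligned} gives $T^\top\bar AT\succeq(1-3\delta)T^\top\bar BT$. By the Courant--Fischer theorem, $\lambda_{k+1}(\bar A,\bar B)\ge1-3\delta$. Since $r\ge k+1$ and $\bar A\succ0$, we get $S_r(\bar A,\bar B)\ge(k+1)(1-3\delta)$. This contradicts \eqref{eq:delta} and \eqref{eq:upper}.
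\end{proof}

\section{Proofs for a Known Constraint Matrix}

\subsection{Proof of Theorem~\ref{thm:lmi}}\label{app:lmi}

We find many rank-one instances whose certificates are dominated by a single one, and then add $r$ of them at random. The first step is similar in spirit to the construction of quantum codes by \citet{klv}. The second uses the matrix Chernoff bound \citep[Theorem 5.1.1]{tropp}: for independent $n\times n$ matrices with $0\preceq Q_i\preceq\rho I_n$ and every $s>0$,
\begin{align}\label{eq:chernoff}
\EE\Big\|\sum_iQ_i\Big\|_2\le\frac{e^s-1}{s}\Big\|\sum_i\EE Q_i\Big\|_2+\frac{\rho\log n}{s}.
\end{align}

\begin{proof}
Multiply the constant term of $\cM$ by a new variable $\theta$, so that $\cM(A,t,Y,\theta)$ is linear. Since $S_r$ is positively homogeneous,
\begin{align}\label{eq:valid}
\cM(A,t,Y,\theta)\succeq0\ \text{ and }\ \theta>0\quad\Longrightarrow\quad S_r(A)\le t .
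\end{align}
Note that $\gamma\ge1$. For each $v\in\{\pm d^{-1/2}\}^d$, we have $D(-vv^\top)=0$ and $D(vv^\top)\le\gamma$. So $\cM$ is positive semidefinite at some points
\[
\alpha_v=(-vv^\top,t_v,Y_v,1)\quad\text{and}\quad\beta_v=(vv^\top,t_v',Y_v',1),
\]
where $0\le t_v\le1/10$ and $t_v+t_v'\le2\gamma$. The sums $\omega_v=\alpha_v+\beta_v$ have $A=0$ and $\theta=2$. Their convex hull $\cP$ therefore has dimension at most $m+1$.

Let $K=1+250(m+1)/d$. Each set $K^{-1}\omega_v+(1-K^{-1})\cP$ lies in $\cP$. Its share of the volume of $\cP$, measured in the affine hull, is at least $(1-K^{-1})^{m+1}\ge e^{-d/250}$. By averaging, some $\omega\in\cP$ lies in these sets for all $v$ in a set $\cV$ containing at least an $e^{-d/250}$ fraction of the cube. Since $\cM\succeq0$ on $\cP$,
\begin{align}\label{eq:dominate}
0\preceq\cM(\alpha_v)\preceq\cM(\omega_v)\preceq K\cM(\omega)\quad\text{for all }v\in\cV .
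\end{align}

Let $\bar\alpha$ and $\Sigma$ be the averages of $\alpha_v$ and $vv^\top$ over $\cV$. Let $P$ be any orthogonal projector of rank $r$. For $v$ uniform on the whole cube and an independent $z\sim N(0,I_d)$,
\[
\EE e^{d\|Pv\|_2^2/10}=\EE e^{\langle Pz,\sqrt d\,v\rangle/\sqrt5}\le\EE e^{\|Pz\|_2^2/10}=(5/4)^{r/2}.
\]
Restricting to $\cV$ and applying Jensen's inequality, we get
\begin{align}\label{eq:spread}
\langle\Sigma,P\rangle\le\frac{10}{d}\Big(\frac d{250}+\frac r2\log\frac54\Big)<\frac35,
\end{align}
where the last step uses $r\le d/2$.

Put $L=40\log n$ and $H=\cM(r\bar\alpha+KL\omega)\succeq0$. Draw $v_1,\dots,v_r$ independently and uniformly from $\cV$. By \eqref{eq:dominate}, each $\cM(\alpha_{v_i})$ vanishes on $\ker H$. Using the pseudoinverse, set $Q_i=H^{-1/2}\cM(\alpha_{v_i})H^{-1/2}$. Then $0\preceq Q_i\preceq L^{-1}I_n$ and $\sum_i\EE Q_i\preceq I_n$. With $s=1/5$, the right-hand side of \eqref{eq:chernoff} is at most $5(e^{1/5}-1)+1/8<5/4$. So for some outcome, $\cM$ is positive semidefinite at the point
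\[
\tfrac54(r\bar\alpha+KL\omega)-\sum_{i=1}^r\alpha_{v_i}.
\]
This point has $\theta>0$, and its first two components satisfy
\[
A=\sum_{i=1}^rv_iv_i^\top-\tfrac54r\Sigma\quad\text{and}\quad t\le\frac r8+\frac52KL\gamma .
\]
Choose $P$ of rank $r$ whose range contains every $v_i$. By Ky Fan's principle and \eqref{eq:spread}, $S_r(A)\ge\langle A,P\rangle\ge r/4$. Now \eqref{eq:valid} gives $\gamma\ge r/(20KL)$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need a matrix version of the representations of \citet{kashin}; see also \citet{lv}.

\begin{lemma}\label{lem:kashin}
There are absolute constants $C_0,C_1\ge1$ such that the following holds for $1\le b\le d$ and $q=\lceil C_0d/b\rceil$. There are $G_1,\dots,G_q\in\RR^{d\times2b}$ with $\sum_aG_aG_a^\top\preceq I_d$ such that every $X\in\RR^{d\times b}$ with $\|X\|_2\le1$ can be written as $X=\sum_aG_aX_a$ with $\max_a\|X_a\|_2\le C_1/\sqrt q$.
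\end{lemma}

\begin{proof}
By comparing support functions, it suffices to achieve
\begin{align}\label{eq:support}
\sum_a\|G_a^\top V\|_*\ge\frac{\sqrt q}{C_1}\|V\|_*\quad\text{for all }V\in\RR^{d\times b}.
\end{align}
Let $\Gamma=[\Gamma_1,\dots,\Gamma_q]\in\RR^{d\times2bq}$ have independent standard Gaussian entries. For large $C_0$, we have $\EE\|\Gamma\|_2\le\sqrt d+\sqrt{2bq}\le\frac32\sqrt{bq}$. Hence $\|\Gamma\|_2\le3\sqrt{bq}$ with probability at least $1/2$.

Let $c_0=-\log\EE e^{-|z|/2}\in(0,1)$ for $z\sim N(0,1)$, and let $\delta=c_0/24$. Fix a $\delta$-net of the unit sphere of $\RR^d$ with at most $(3/\delta)^d$ points. Call a sequence $w_1,\dots,w_s$ of net points, with $s\le b$, \emph{separated} if each term is at distance at least $1/2$ from the span of the earlier ones. For such a sequence, let $\rho_{ai}$ be the distance from $\Gamma_a^\top w_i$ to the span of $\{\Gamma_a^\top w_j\}_{j<i}$.

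Given these earlier vectors, $\Gamma_a^\top w_i$ is an element of their span plus an isotropic Gaussian with standard deviation at least $1/2$. The span has codimension at least $b$. So $\sqrt b\,\rho_{ai}$ conditionally dominates $\frac12(|z_1|+\dots+|z_b|)$ in distribution, where the $z_j$ are independent standard Gaussians. It follows that $\EE\exp(-\sqrt b\sum_{a,i}\rho_{ai})\le e^{-c_0bqs}$. By Markov's inequality,
\begin{align}\label{eq:rho}
\sum_{i\le s}\sum_a\rho_{ai}\ge\tfrac12c_0sq\sqrt b
\end{align}
fails with probability at most $e^{-c_0C_0ds/2}$. For large $C_0$, a union bound over all separated sequences of all lengths has total less than $1/2$. Fix $\Gamma$ such that $\|\Gamma\|_2\le3\sqrt{bq}$ and \eqref{eq:rho} holds for every separated sequence.

By rotating on the right, we may assume that $V=[\sigma_1u_1,\dots,\sigma_bu_b]$, with orthonormal $u_i$ and $\sigma_1\ge\dots\ge\sigma_b\ge0$. Let $w_i$ be a net point within $\delta$ of $u_i$, and put $\tilde V=[\sigma_1w_1,\dots,\sigma_bw_b]$. Scan the indices in order, and keep $i$ if $w_i$ is at distance at least $1/2$ from the span of the vectors kept earlier.

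Suppose that $t$ of the first $s$ indices are discarded. Replacing each discarded $w_i$ by its projection onto that span gives a matrix of rank at most $s-t$. Its Frobenius distance from $[u_1,\dots,u_s]$ is at least $\sqrt t$ and at most $\delta\sqrt s+\sqrt t/2$. Hence $t\le4\delta^2s\le s/2$.

Define $\rho_{ai}$ from the kept sequence, and set it to zero at discarded indices. By \eqref{eq:rho}, $\sum_{i\le s}\sum_a\rho_{ai}\ge\frac14c_0sq\sqrt b$ for every $s\le b$. Pairing $\Gamma_a^\top\tilde V$ with the Gram--Schmidt vectors of the kept $\Gamma_a^\top w_i$ gives $\|\Gamma_a^\top\tilde V\|_*\ge\sum_i\sigma_i\rho_{ai}$. Summation by parts now yields
\[
\sum_a\|\Gamma_a^\top\tilde V\|_*\ge\tfrac14c_0q\sqrt b\,\|V\|_* .
\]
The rounding error satisfies
\[
\sum_a\|\Gamma_a^\top(V-\tilde V)\|_*\le\sum_i\sigma_i\sum_a\|\Gamma_a^\top(u_i-w_i)\|_2\le\delta\sqrt q\,\|\Gamma\|_2\|V\|_*\le\tfrac18c_0q\sqrt b\,\|V\|_* .
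\]
Thus $G_a=\Gamma_a/(3\sqrt{bq})$ satisfies $\sum_aG_aG_a^\top\preceq I_d$ and \eqref{eq:support}, with $C_1=24/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $G_1,\dots,G_q$ from Lemma~\ref{lem:kashin}, and set $\gamma=C_1^2\lceil r/b\rceil$. The primal variables are $X_a\in\RR^{2b\times r}$ and $X_a'\in\RR^{2b\times2b}$, and we abbreviate $X=\sum_aG_aX_a$. With multipliers $s\in\RR$ and $Y_a\in\Sym^{2b}$, define
\[
\cL=-\tr(X^\top AX)+s(\|X\|_{\rm F}^2-r)+\sum_a\Big\langle Y_a,\ X_aX_a^\top+X_a'X_a'^\top-\frac\gamma qI_{2b}\Big\rangle .
\]
Since $qb\le(C_0+1)d$, there are $O(dr)$ primal variables and $O(db)$ multipliers.

Every $X$ with $X^\top X=I_r$ arises from a feasible point. To see this, split its columns into $\lceil r/b\rceil$ groups of size at most $b$, and apply Lemma~\ref{lem:kashin} to each group, padded with zero columns if necessary. This gives $X_aX_a^\top\preceq(\gamma/q)I_{2b}$, and $X_a'$ supplies the difference. Hence $D\ge S_r$.

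For the upper bound, let $s=\max(\lambda_r,0)$, and let $Z$ be the positive part of $A-sI_d$. Then $rs+\tr Z=S_r^+(A)$. Take $Y_a=qG_a^\top ZG_a\succeq0$. By the Cauchy--Schwarz inequality,
\[
\tr\big(X^\top(A-sI_d)X\big)\le\Big\|\sum_aZ^{1/2}G_aX_a\Big\|_{\rm F}^2\le\sum_a\langle Y_a,X_aX_a^\top\rangle .
\]
Therefore, at every primal point,
\[
-\cL\le rs+\gamma\sum_a\tr(G_a^\top ZG_a)\le rs+\gamma\tr Z\le\gamma S_r^+(A).
\]
Since $\gamma\le2C_1^2r/b$, the theorem follows.
\end{proof}

\end{document}
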